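# From Treewidth to Echelon Width: The Limits of Exact Linear Programs for Safety Stock Placement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blaettchen et al. (2026) solve the Guaranteed Service Model (GSM) with a linear program (LP) of size exponential in the network's treewidth, and they propose a hierarchy of cheaper relaxations. We study how far these results extend. The cheapest relaxation is exact for all instances on an acyclic network if and only if no undirected cycle contains two consecutive arcs $i\to j\to k$. With square-root costs and immediate customer service, its worst-case ratio is $\Theta(M^{1/4})$, where $M$ is the maximum replenishment time. For the higher levels we introduce the *echelon width* $\eta$, which is at most the treewidth and is zero on every two-echelon network. Tracking $2\eta+2$ service times jointly is always exact. Our main result is a converse for square-root costs and service times bounded by three. Every network of large echelon width has a subnetwork on which the hierarchy needs level $\eta^{\Omega(1)}$, and on which every exact LP whose constraints do not depend on the holding costs needs $2^{\eta^{\Omega(1)}}$ inequalities. Hence, on a class of networks closed under taking subnetworks, some fixed level is always exact if and only if the echelon width is bounded.

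**Keywords:** inventory management • guaranteed service model • linear programming • treewidth • lower bounds

## 1. Introduction

The Guaranteed Service Model (GSM; Graves and Willems 2000) is a standard tool for deciding where a supply chain should hold safety stock. It is NP-hard on general acyclic networks (Lesnaia et al. 2005), so the shape of the network matters for what can be solved efficiently.

Exact methods have used that shape in three ways. Dynamic programs handle trees and trees of two-echelon clusters (Graves and Willems 2000, Humair and Willems 2006). Branch-and-bound handles general networks by repeatedly solving trees (Humair and Willems 2011). Most recently, Blaettchen et al. (2026) give an exact LP of size $O(nM^{2\omega+2})$ for $n$ nodes, service times at most $M$, and treewidth $\omega$.

Blaettchen et al. also describe a hierarchy of relaxations and leave its formal development open. They prove that its first member, the *pairwise LP*, is exact on trees. It fails on their four-node diamond of treewidth two, yet it solves all 38 industrial instances of Willems (2008), whose intersection graphs have median treewidth six. This raises the question of which feature of a network makes these LPs exact.

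We show that the relevant feature is how cycles pass *through* stages. Cycles created only by shared components are harmless, however many there are. Our contributions are as follows.

- We characterize the networks on which the pairwise LP is always exact. For square-root costs and immediate service, we also determine its worst-case ratio up to a constant (Section 3).
- We define the echelon width $\eta\le\omega$ and show that it can replace treewidth in the exponent of the exact LP, for arbitrary costs (Section 4).
- We prove a converse. *Every* network of large echelon width contains a subnetwork whose square-root instances defeat low levels of the hierarchy and all small cost-independent LPs (Section 5).

Section 6 relates these results to earlier work. The two longer proofs are in the appendices.

## 2. The Guaranteed Service Model and Its Relaxations

### 2.1. The Model

Let $G=(V,E)$ be a directed acyclic graph with $n$ nodes and $m$ arcs. An arc $(i,j)$ makes $i$ a *supplier* of $j$ and $j$ a *customer* of $i$. Paths, cycles, components, and blocks refer to the underlying undirected graph unless we call them directed. A *subnetwork* is obtained by deleting nodes and arcs.

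Node $j$ has an inbound service time $SI_j$ and an outbound service time $S_j$. Given nonnegative integers $T_j,\Gamma_j,M_j$, the GSM is

$$
\begin{aligned}
\min\ & \sum_{j\in V} f_j(SI_j-S_j)\\
\text{s.t. } & S_j\le SI_j+T_j && j\in V,\\
& S_i\le SI_j && (i,j)\in E,\\
& S_j\in\{0,\dots,\Gamma_j\},\quad SI_j\in\{0,\dots,M_j\} && j\in V.
\end{aligned}\tag{1}
$$

This is Formulation (2) of Blaettchen et al. (2026). We write OPT for its value and $M\ge1$ for the largest of the bounds $\Gamma_j,M_j$. A *square-root instance* has node costs $h_j\sqrt{SI_j+T_j-S_j}$. The coefficient $h_j\ge 0$ combines the unit holding cost, the safety factor, and the standard deviation of demand.

An instance has *immediate service* if its bounds are the usual ones for a customer deadline of zero. That is, $M_j$ is the largest total processing time of a directed path ending at $j$, $\Gamma_j=0$ at nodes without customers, and $\Gamma_j=M_j$ elsewhere.

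### 2.2. The Hierarchy

A *table* on a set $I$ of service times is a probability distribution over those assignments to $I$ that satisfy every constraint of (1) involving only $I$.

**Definition 1.** For $r\ge2$, the relaxation $\mathrm{LP}_r$ chooses a table on every set of at most $r$ service times. Any two tables must have the same marginal on their common variables. The objective is $\sum_j\mathbb E f_j(SI_j-S_j)$. The relaxation is *exact* for an instance if its value is OPT.

This is the local-marginal form of the hierarchy of Sherali and Adams (1990). The pairwise LP, Formulation (4) of Blaettchen et al., keeps only the *node tables* on $\{SI_j,S_j\}$ and the *arc tables* on $\{S_i,SI_j\}$. It has the same value as $\mathrm{LP}_2$, because all other pairs can be given product distributions.

## 3. Determining the Reach of the Pairwise LP

### 3.1. When It Is Exact

A node is a *relay* of a path or cycle if one arc of that path or cycle enters it and another leaves it. A network is *two-echelon* if no node has both a supplier and a customer in it.

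**Theorem 1.** *For an acyclic network $G$, the following are equivalent:*

1. *$\mathrm{LP}_2$ is exact for every instance of (1) on $G$.*
2. *$\mathrm{LP}_2$ is exact for every square-root instance on $G$ with all $T_j,\Gamma_j,M_j\in\{0,1\}$.*
3. *No cycle of $G$ has a relay.*

Sufficiency rests on a classical rounding argument.

**Lemma 1.** *On a two-echelon network, any consistent family of node and arc tables has the same node tables as some distribution over feasible solutions.*

*Proof.* Draw one uniform $U\in(0,1)$. Set each service time that occurs in an arc constraint to the $U$-quantile of its marginal. The table of $(i,j)$ shows that $SI_j$ stochastically dominates $S_i$, so every arc constraint holds. At most one service time per node has been set. Draw the rest from the node tables, conditionally on the values already set. ∎

*Proof of Theorem 1.* Assume condition 3. Any two arcs of a block lie on a common cycle, so every block is two-echelon. Given a solution of $\mathrm{LP}_2$, apply Lemma 1 to each block. Blocks that share a node agree on its table, so we can sample the blocks successively along the block tree. The result is feasible and its expected cost is the LP value. This proves condition 1, which implies condition 2.

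Now suppose that condition 3 fails. Let $C$ be a shortest cycle that has a relay, and let $p$ be such a relay. A chord would split $C$ into two shorter cycles, and $p$ would be a relay of one of them, whether or not the chord ends at $p$. Thus $C$ has no chord. Choose the following data.

| Node | $T_j$ | $M_j$ | $\Gamma_j$ | $h_j$ | Cost on feasible values |
|---|---|---|---|---|---|
| Not on $C$ | 0 | 1 | 0 | 0 | $0$ |
| Both arcs of $C$ leave it | 1 | 0 | 1 | 2 | $2-2S_j$ |
| Both arcs of $C$ enter it | 0 | 1 | 0 | 2 | $2SI_j$ |
| Relay other than $p$ | 0 | 1 | 1 | 2 | $2(SI_j-S_j)$ |
| $p$ | 1 | 1 | 1 | $\sqrt2$ | $\sqrt2+\delta-(\sqrt2-1)\lvert\delta\rvert$ |

Here $\delta=SI_p-S_p$. Setting $SI_j=1$ and $S_j=0$ off $C$ satisfies all arcs outside $C$. If $s$ nodes are of the second type, the total cost is

$$
2s+\sqrt2+\sum_{(i,j)\in C}(SI_j-S_i)+\sum_{\text{relays }j\ne p}(SI_j-S_j)-(\sqrt2-1)|\delta| .
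$$

Every term of the two sums is a nonnegative integer. If all of them vanish, equality propagates around $C$ and $\delta=0$. Hence $\mathrm{OPT}\ge 2s+\sqrt2$.

In the LP, make every service time that occurs on an arc of $C$ uniform on $\{0,1\}$. Let $SI_p$ and $S_p$ always differ, and let the two variables in every term of the sums always agree. These tables are consistent and cost $2s+1$, so condition 2 fails. ∎

**Remark 1.** Condition 3 allows unbounded treewidth. It holds for all two-echelon networks, and for any network in which every cycle stays inside a two-echelon cluster.

### 3.2. How Far Off It Can Be

**Theorem 2.** *Every square-root instance with immediate service satisfies $\mathrm{OPT}\le4M^{1/4}\,\mathrm{LP}_2$. For infinitely many $M$, some such instance of treewidth two satisfies $\mathrm{OPT}\ge\frac16M^{1/4}\,\mathrm{LP}_2>0$.*

*Proof. Upper bound.* Fix an LP solution. Let $K=\sqrt M$ and $R_j=SI_j+T_j-S_j$, and put

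$$
a_j=\mathbb E\min(SI_j,K),\qquad b_j=\mathbb E\min(SI_j+T_j,K),\qquad c_j=\mathbb E\min(S_j,K).
$$

Then $c_i\le a_j\le b_j$ for each arc $(i,j)$, and

$$0\le b_j-c_j\le\mathbb E\min(R_j,K)\le\sqrt K\,\mathbb E\sqrt{R_j}.$$

If $b_j\le K/2$, then $SI_j+T_j\le K$ with probability at least $1/2$, and so $2(b_j-a_j)\ge T_j$.

Draw $\tau\in[0,K/2]$ and $U\in[0,1)$ uniformly and independently. Give node $j$ the deadline $\lfloor2c_j+U\rfloor$ if $c_j\le\tau$, and an infinite deadline otherwise. In topological order, let $SI'_j$ be the largest $S'_i$ among the suppliers of $j$, or zero if there are none. Let $S'_j$ be the smaller of $SI'_j+T_j$ and the deadline. Nodes without customers have $c_j=0$, so this solution is feasible. Write $R'_j=SI'_j+T_j-S'_j$. There are three cases.

- If $\tau<c_j$, then $R'_j=0$.
- The case $c_j\le\tau<b_j$ has probability at most $2(b_j-c_j)/K$, and $\sqrt{R'_j}\le K$ always holds.
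- If $b_j\le\tau$, every supplier has a finite deadline, so $SI'_j+T_j\le\lfloor2a_j+U\rfloor+T_j\le\lfloor2b_j+U\rfloor$. Thus $\sqrt{R'_j}\le R'_j\le\lfloor2b_j+U\rfloor-\lfloor2c_j+U\rfloor$. The right side has mean $2(b_j-c_j)$.

Together these give $\mathbb E\sqrt{R'_j}\le4(b_j-c_j)\le4M^{1/4}\,\mathbb E\sqrt{R_j}$.

*Lower bound.* For an integer $K\ge2$, take hubs $0,\dots,K^2$ with $h=1$. Between consecutive hubs place $K$ parallel nodes with $h=1/K$, each supplied by the earlier hub and supplying the later one. One node in each parallel group has processing time 1, and hub 0 has processing time $K-1$. All other processing times are zero, so $M=K^2+K-1$.

In the LP, set $SI=0$ at the first hub and $S=0$ at the last. Make all other service times uniform on $\{0,\dots,K-1\}$. Use $S=(SI+1)\bmod K$ at the parallel nodes with processing time 1. Use equality on all arcs and at all other nodes except the two end hubs. Each end hub costs at most $\sqrt K$, and the parallel nodes together cost $K^2\cdot K^{-3/2}$. Thus $\mathrm{LP}_2\le3\sqrt K$.

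In a feasible solution, let $t_i$ be the outbound time of hub $i$, and let $d_i=t_{i-1}-t_i+1$. Then $\sum_i d_i\ge K^2$. By subadditivity of the square root, hub $i$ and the parallel nodes $j$ preceding it cost at least

$$\frac1K\sum_j\sqrt{\max(d_i-1+T_j,\,0)}.$$

This is at least $1/K$ if $d_i=1$, and at least $\sqrt{d_i/2}$ if $d_i\ge2$. In every case it is at least $\min(\max(d_i,0),K^2)/(\sqrt2K)$. Summing over $i$ gives $\mathrm{OPT}\ge K/\sqrt2$. The upper bound then shows that $\mathrm{LP}_2>0$, and $M\le2K^2$ gives the stated ratio. ∎

**Remark 2.** The example respects the usual cost accounting. Give hub $i$ unit holding cost $K^i$ and demand deviation $K^{-i}$. Give the nodes preceding it unit holding cost $K^{i-1}$ and deviation $K^{-i}$. Holding costs then add over inputs, and demand bounds add over customers.

## 4. Solving the GSM on Networks with Bounded Echelon Width

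### 4.1. Introducing Echelon Width

The example in Theorem 2 becomes easy if we condition on one hub in each block, because the rest of the block is two-echelon. Our width parameter counts how many nodes must be conditioned on at a time.

Recall that a *tree decomposition* assigns a bag $X_z\subseteq V$ to each vertex $z$ of a tree. The two ends of every arc share a bag, and the bags containing any given node form a nonempty subtree.

**Definition 2.** An *echelon decomposition* is a tree decomposition together with sets $A_z\subseteq X_z$ such that

- (a) the network induced by $X_z\setminus A_z$ is two-echelon, and
- (b) $|(X_z\cap X_{z'})\setminus A_z|\le1$ for every neighbor $z'$ of $z$.

Its width is $\max_z|A_z|$. The *echelon width* $\eta(G)$ is the smallest width of such a decomposition.

Putting all but one node of each bag in $A_z$ shows that $\eta\le\omega$. Using a single bag shows that $\eta$ is at most the number of nodes that have both a supplier and a customer. The block tree shows that $\eta=0$ when no cycle has a relay. Passing to a subnetwork cannot increase $\eta$.

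### 4.2. An Exact LP

**Theorem 3.** *If $G$ has echelon width $\eta$, then $\mathrm{LP}_{2\eta+2}$ is exact for every instance of (1) on $G$. Given an echelon decomposition of width $\eta$, one can write an exact LP with $O((n+m)(M+1)^{2\eta+2})$ variables and constraints.*

*Proof.* Let $I_z$ consist of the service times of the nodes in $A_z$. For each bag $z$, keep

- a table on $I_z$,
- a table on $I_z\cup\{SI_j,S_j\}$ for each $j\in X_z\setminus A_z$, and
- a table on $I_z\cup\{S_i,SI_j\}$ for each arc $(i,j)$ inside $X_z\setminus A_z$.

Require each node table to agree with the table on $I_z$, and each arc table to agree with the tables of its two ends. By (b), the service times shared by adjacent bags lie in a single table of each bag. Require these two tables to agree on them. Every solution of $\mathrm{LP}_{2\eta+2}$ supplies such tables, so it suffices to prove that this smaller LP is exact.

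Within bag $z$, sample $I_z$ and condition the other tables on the outcome. Apply Lemma 1 to $X_z\setminus A_z$. The resulting distribution has the prescribed marginal on every $I_z\cup\{SI_j,S_j\}$. It therefore satisfies the bag's constraints that involve $A_z$, and Lemma 1 gives the bag's other constraints.

By (b), the distributions of adjacent bags agree on their shared variables. Sampling successively along the tree yields a feasible solution whose expected cost is the LP value.

To count tables, first absorb any bag that is contained in a neighboring bag. This preserves (a) and (b) and leaves at most $n$ bags. Root the tree. At most one node of $X_z\setminus A_z$ occurs in the parent bag, so there are at most $2n$ node tables. By (b), an arc inside $X_z\setminus A_z$ lies in no other bag, so there are at most $m$ arc tables. ∎

## 5. Proving That Bounded Echelon Width Is Necessary

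### 5.1. The Lower Bound

Fix a network, its processing times, and its bounds. A *cost-independent LP* consists of a polyhedron and one point in it for each feasible solution of (1). For every $h\ge0$, some affine function must equal the square-root cost at these points and have minimum OPT over the polyhedron. The exact LPs of Blaettchen et al. and of Theorem 3 are of this kind.

**Theorem 4.** *There is an absolute constant $c$ such that, for every integer $N\ge9$, every acyclic network $G$ with $\eta(G)>cN^{240}$ has a subnetwork $F$ with the following properties. For suitable processing times on $F$ and bounds $\Gamma_j,M_j\le3$:*

1. *some square-root instance has $\mathrm{LP}_r<\mathrm{OPT}$ for all $2\le r<N/4$;*
2. *every cost-independent LP has at least $(3/2)^N-1$ inequalities.*

Theorems 3 and 4 immediately give the following characterization.

**Corollary 1.** *For a class of acyclic networks closed under taking subnetworks, the following are equivalent: the echelon width is bounded; some fixed $\mathrm{LP}_r$ is exact for all instances; some fixed $\mathrm{LP}_r$ is exact for all square-root instances with $M\le3$.*

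### 5.2. From Large Width to Hard Instances

The proof first finds a structure that every network of large echelon width must contain. A *model* of a grid assigns disjoint connected *branch sets* of nodes to the grid's vertices. It assigns to each grid edge a path joining the two corresponding branch sets. The interiors of these paths avoid each other and all branch sets. A *relay grid of order $g$* is a model of the $g\times g$ grid in which the path of every top-row edge has a relay.

**Proposition 1.** *A network with no relay grid of order $g$ has echelon width $O(g^{120})$.*

The second step encodes an arbitrary quadratic function of $N$ bits in a relay grid. There are three obstacles: the grid is planar, relays are guaranteed only on its boundary, and we do not control the directions of its arcs.

**Proposition 2.** *Suppose that $G$ has a relay grid of order $300N^2$. Then there are a subnetwork $F$, bounds at most 3, processing times, a set of "linear" nodes, and feasible solutions $\sigma(x)$ for $x\in\{0,1\}^N$ with these properties.*

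1. *Each service time in $\sigma(x)$ depends on at most four bits of $x$.*
2. *For every quadratic polynomial $q$, there are node costs and a constant $C$ such that $\sigma(x)$ costs $q(x)+C$ and $\mathrm{OPT}=\min_x q(x)+C$.*
3. *These are square-root costs, except at linear nodes. There the cost is $\lambda_j(SI_j-S_j)$ with $\lambda_j\ge0$, and $T_j$ may be any integer that is at least 3.*

The propositions are proved in Appendices A and B.

*Proof of Theorem 4.* For a suitable $c$, Proposition 1 lets us apply Proposition 2.

We first remove the linear costs. Give every linear node processing time $L\ge3$ and coefficient $h_j=2\lambda_j\sqrt L$. The feasible set does not depend on $L$. For $|\delta|\le3$,

$$2\lambda_j\sqrt L\sqrt{L+\delta}-2\lambda_jL\longrightarrow\lambda_j\delta\qquad\text{as }L\to\infty.$$

Up to additive constants, each instance of Proposition 2 is therefore a limit of square-root instances.

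*Part 1.* It suffices to treat the largest integer $r<N/4$. Put $k=4r$ and $q(x)=\sum_{a<i}[x_a=x_i]$, where brackets denote indicators. Consider a uniformly random vector in $\{0,1\}^k$ with exactly $k/2$ ones. Give each set $J$ of at most $k$ bits the distribution of any $|J|$ coordinates of this vector. These distributions are consistent by symmetry. Any $r$ service times depend on at most $k$ bits, so applying $\sigma$ gives a solution of $\mathrm{LP}_r$.

Taking expectations of monomials defines a linear functional on multilinear polynomials of degree at most $k$. It gives the expectation of any function of at most $k$ bits. Each node cost of $\sigma(x)$ depends on at most $8\le k$ bits, and these costs sum to $q+C$. The LP solution thus has value

$$
C+\binom N2\Big(1-\frac{k}{2(k-1)}\Big)<C+\binom N2-\frac{N^2}{4}\le \mathrm{OPT},
$$

where the strict inequality uses $k<N$. Both optimal values are continuous in the costs, so the gap persists for all large $L$.

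*Part 2.* For each nonzero $b\in\{0,1\}^N$, use $q_b(x)=(1-b\cdot x)^2$, whose minimum is zero. Let $Q_L(b,x)$ be the cost of $\sigma(x)$ minus OPT in the corresponding square-root instance. Then $Q_L(b,x)\to(1-b\cdot x)^2$.

Suppose that a cost-independent LP has $R$ inequalities. By LP duality, each objective minus its minimum is a nonnegative combination of the $R$ slacks. Hence $Q_L$ has nonnegative rank at most $R$. The matrices of nonnegative rank at most $R$ form a closed set, as one sees by normalizing the factors and passing to a convergent subsequence. So for all large $L$, the nonnegative rank of $Q_L$ is at least that of its limit.

The matrix $((1-b\cdot x)^2)_{b,x\in\{0,1\}^N}$ has nonnegative rank at least $(3/2)^N$ (Kaibel and Weltge 2015). Omitting the row $b=0$ lowers this by at most one. ∎

### 5.3. Why Subnetworks Are Needed

Part 1 of Theorem 4 would be false with $F=G$. Take three layers of $t$ nodes, with all arcs from each layer to the next. This network is $t$-connected. In a decomposition of width at most $t-2$, adjacent bags share fewer than $t$ nodes, so some bag contains every node. Condition (a) then forces a whole layer into $A_z$, a contradiction. Hence $\eta\ge t-1$.

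Nevertheless, $\mathrm{LP}_{2M+2}$ is exact on this network. For each $\ell\in\{1,\dots,M\}$, select a first-layer variable $S_i$ that maximizes $\Pr(S_i\ge\ell)$ and a third-layer variable $SI_k$ that minimizes $\Pr(SI_k\ge\ell)$. Sample the selected variables jointly, and sample each middle node conditionally on them.

The largest selected $S_i$ stochastically dominates every first-layer outbound time, so the unselected ones can be coupled below it. Symmetrically, the unselected third-layer inbound times can be coupled above the smallest selected $SI_k$. Completing each node from its table gives a feasible solution whose expected cost is the LP value.

## 6. Relation to Previous Work

### 6.1. Improvements on Previous Results for the GSM

Table 1 compares our results with the closest earlier ones.

**Table 1.** Earlier Results and Their Counterparts Here

| Question | Earlier result | This paper |
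|---|---|---|
| Where is the pairwise LP always exact? | On trees, but not on the diamond (Blaettchen et al. 2026) | Precisely where no cycle has a relay |
| How hard are trees of two-echelon clusters? | The exponent of $M$ grows with cluster size (Humair and Willems 2006) | An LP of size $O((n+m)M^2)$ suffices |
| What exponent of $M$ suffices in general? | $2\omega+2$ (Blaettchen et al. 2026) | $2\eta+2$, with $\eta\le\omega$ |
| Where does a fixed level suffice? | Under bounded treewidth (Blaettchen et al. 2026) | Precisely under bounded echelon width, for classes closed under subnetworks |

### 6.2. Sources of the Techniques

**Exactness of relaxations.** Lemma 1 is a case of the known exactness of the basic LP for submodular objectives (see Kolmogorov et al. 2015). Rounding with a common threshold is also standard (Bertsimas et al. 1999). For binary graphical models, Weller et al. (2016) obtain exactness when deleting one variable leaves a balanced model, and Weller (2016) characterizes triplet exactness by signed minors. The chain in Theorem 2 resembles the series-parallel gap examples of Baier et al. (2010) for length-bounded cuts.

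**Lower bounds.** Carbonnel et al. (2022) determine the Sherali–Adams level needed when arbitrary cost functions may be placed on a given structure. Aboulker et al. (2019) and Faenza et al. (2022) prove lower bounds on LP size in terms of treewidth. These bounds do not transfer directly to the GSM, where an arc carries only a fixed inequality; Theorem 1 shows that large treewidth alone is no obstacle. Our last step uses the factorization method of Yannakakis (1991) and the matrix of Fiorini et al. (2015).

**Decompositions.** Definition 2 adapts the 1-$\mathcal H$-treewidth of Jaffke et al. (2023), which generalizes bipartite treewidth, to directed two-echelon pieces. Jaffke et al. report a grid theorem for bipartite treewidth due to Campbell, Gollin, Hendrey, and Wiederrecht; see also Gollin and Wiederrecht (2023). Proposition 1 is an analog in which relays take the place of parity.

## 7. Conclusion

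The LP approach to safety stock placement extends well beyond bounded treewidth. Echelon width zero describes exactly where the pairwise LP always succeeds. In general, echelon width determines, up to a polynomial, the level needed to solve a network and all of its subnetworks.

Three questions remain. First, the exponent 240 comes mostly from general grid theorems, and we do not know whether the required level is always linear in $\eta$. Second, Theorem 4 concerns exactness. Its instances use widely varying coefficients and bounds on internal service times, and their relative gaps may be tiny. Third, we have not computed the echelon widths of the networks in Willems (2008). Doing so would help separate the role of structure from that of cost data in the pairwise LP's empirical success.

## Appendix A. Proof of Proposition 1

### A.1. Linked Sets and Rooted Grids

Let $W$ be a set of $3\theta$ nodes in a graph $H$. A node set is *heavy* if it contains more than $2\theta$ nodes of $W$. We call $W$ *linked* if $H-X$ has a heavy component $\beta(X)$ whenever $|X|<\theta$. This component is unique, and it shrinks as $X$ grows.

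Write $\partial C$ for the set of nodes outside $C$ that have a neighbor in $C$. A set $Z$ is *free* if $|\partial C|\ge|Z|$ for every heavy $C$ disjoint from $Z$.

We use two known results.

- There is a constant $c_0\ge1$ such that, if $W$ is linked, $t\ge3$, and $\theta>c_0t^{20}$, then $H$ has a $t$-wall whose tangle is a truncation of the tangle of $W$ (Thilikos and Wiederrecht 2026, theorem 4.2, building on Kawarabayashi et al. 2020). In our terms, the wall yields a model of the $t\times t$ grid in which every row meets $\beta(X)$ whenever $|X|<t$.
- Let $|Z|=s$ and $t>3s^2$, and take a model of the $t\times t$ grid. Suppose that no separation of order less than $s$ has $Z$ on one side and a whole row on the other. Then $H$ has a model of the $s\times s$ grid with a node of $Z$ in each top-row branch set (Marx et al. 2017, statement 2.1).

If $Z$ is free, the first model satisfies the hypothesis of the second result. Indeed, suppose that a separation with separator $X$ violates it. Then $\beta(X)$ lies strictly on the row's side, so it avoids $Z$. Since $\partial\beta(X)\subseteq X$, this contradicts freeness.

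Fix $k=4g^3$, $s=2k$, and an integer $\theta=O(g^{120})$ larger than $c_0(3s^2+1)^{20}$.

### A.2. Finding a Two-Echelon Center

**Lemma 2.** *Let $W$ be linked, and let $Z$ be free with $|Z|=\ell\le s$. There is a set $A\supseteq Z$ with $|A|\le\ell(\ell+3)$ and the following property. For every heavy $C$ disjoint from $Z$ with $|\partial C|\le\ell+1$, some set $Y$ with $|Y|\le|\partial C|-\ell$ satisfies $\beta(A\cup Y)\subseteq C$.*

*Proof.* Let $\mathcal F$ be the family of heavy sets disjoint from $Z$. Suppose that $C,D\in\mathcal F$ have at most $\ell+1$ neighbors each. Their union is in $\mathcal F$. Their intersection contains more than $\theta$ nodes of $W$ and is a union of components of $H-\partial(C\cap D)$. Since $|\partial(C\cap D)|\le2\ell+2<\theta$, it contains the heavy component and is in $\mathcal F$ too. We also have the standard submodular inequality

$$|\partial(C\cap D)|+|\partial(C\cup D)|\le|\partial C|+|\partial D|.$$

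By freeness, the members of $\mathcal F$ with exactly $\ell$ neighbors are thus closed under intersection. The complement of $Z$ is one of them, so there is a smallest one, $C_0$.

For $y\in\partial C_0$, let
$$\mathcal F_y=\{C\in\mathcal F: C\subseteq C_0,\ |\partial C|\le\ell+1,\ y\notin\partial C\}.$$
The union of two members is a proper subset of $C_0$, so it has at least $\ell+1$ neighbors. By submodularity, $\mathcal F_y$ is closed under intersection. When it is nonempty, let $C_y$ be its smallest member. Put
$$A=Z\cup\partial C_0\cup\bigcup_y\partial C_y,$$
which has at most $\ell(\ell+3)$ nodes.

Take $C$ as in the statement. If $|\partial C|=\ell$, then $C\supseteq C_0\supseteq\beta(A)$. Otherwise, $D=C\cap C_0$ is in $\mathcal F$ and has at most $\ell+1$ neighbors. If $\partial C_0\subseteq\partial D$, take $Y=\partial D\setminus\partial C_0$. If not, $D$ lies in some $\mathcal F_y$, and $C\supseteq C_y\supseteq\beta(A)$. ∎

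**Lemma 3.** *Suppose that $G$ has no relay grid of order $g$ and that $W$ is linked in $G$. Then there are disjoint sets $A,U$ such that $|A|\le\theta-2$, the network induced by $U$ is two-echelon, and every component of $G-A-U$ is not heavy and has at most one neighbor in $U$.*

*Proof.* For $P\subseteq V$, form $G_P$ by splitting each $p\in P$ into two adjacent copies. One copy receives the entering arcs and the other the leaving arcs. If $p\in W$, keep its first copy in $W$. The set $W$ stays linked, because deleting a copy does no more damage than deleting the original node. Call $P$ *good* if its $2|P|$ copies form a free set in $G_P$. The empty set is good.

*Step 1: No good set has $k$ nodes.* Otherwise, Section A.1 gives a model of the $2k\times2k$ grid in $G_P$ with exactly one copy in each top-row branch set. From each copy, follow a path through its branch set and down to the second row. The two paths belonging to $p$ join in $G$ to form a *handle*: a path between two second-row branch sets that has $p$ as a relay. Discard the rest of the first row.

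The $k$ handles define intervals of columns with distinct endpoints. We claim that there are $g$ handles with pairwise disjoint intervals, possibly after rerouting and discarding another row. If the given intervals do not include $g$ disjoint ones, fewer than $g$ points pierce them all. Then more than $4g^2$ intervals share a point. By the Erdős–Szekeres theorem, $2g$ of these have left ends $a_1<\dots<a_{2g}$ and monotone right ends $b_1,\dots,b_{2g}$. All of these left ends precede all of these right ends.

Join $b_{2i-1}$ to $b_{2i}$ along the second row, and extend the left ends down to the third row. This gives $g$ disjoint handles on the third row, with disjoint intervals $[a_{2i-1},a_{2i}]$. Each still has a relay, which proves the claim.

Now cut the columns into $g$ consecutive groups, just after the left ends of the first $g-1$ handles. In each remaining row, merge the branch sets of each group along their connecting paths. Keep the first $g$ remaining rows and use the handles as the top-row paths. This is a relay grid of order $g$, a contradiction.

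*Step 2: Choosing $A$ and $U$.* Grow a good set $P$ one node at a time until no node can be added. Then $|P|<k$. Apply Lemma 2 to $H=G_P$ and the set $Z$ of copies, with $\ell=2|P|$. The resulting set $A$ has at most $\theta-2$ nodes. Because $A\supseteq Z$, the graph $H-A$ is also obtained from $G$ by deleting at most $\theta-2$ nodes.

Let each cut node $y$ of $\beta(A)$ point to the block that contains $y$ and meets $\beta(A\cup\{y\})$. Following these pointers in the block tree never backtracks. We therefore reach a block $U$ to which all of its cut nodes point. For each $u\in U$, we have $U\setminus\{u\}\subseteq\beta(A\cup\{u\})$.

A component $D$ of $\beta(A)-U$ has a single neighbor $u\in U$ and avoids $\beta(A\cup\{u\})$, so it is not heavy. The components of $H-A$ other than $\beta(A)$ are not heavy and have no neighbor in $U$. Moreover, $\beta(A\cup\{u\})\cup\{u\}$ is connected and heavy, contains $U$, and avoids $D$. So deleting one node of $D$ leaves $U$ in the heavy component. In summary,

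$$U\setminus Y\subseteq\beta(A\cup Y)\qquad\text{whenever }|Y|\le1.\tag{2}$$

*Step 3: $U$ is two-echelon.* Suppose that $p\in U$ has a supplier and a customer in $U$. Since $P\cup\{p\}$ is not good, some heavy set $C$ in $G_{P\cup\{p\}}$ avoids all copies and has at most $\ell+1$ neighbors. In $H$, the same set avoids $Z\cup\{p\}$ and has at most $\ell+1$ neighbors.

Lemma 2 and (2) give a set $Y$ with $U\setminus Y\subseteq C$. As $p\notin C$, we must have $Y=\{p\}$. Hence $C$ has exactly $\ell+1$ neighbors in $H$, and it contains a supplier and a customer of $p$. After $p$ is split, both of its copies are neighbors of $C$. That makes $\ell+2$ neighbors, a contradiction. ∎

### A.3. Building the Decomposition

We follow the usual recursion on balanced separators. Suppose that $G$ has no relay grid of order $g$. We show by induction on $|V|$ that, for each $W$ with $|W|\le3\theta$, some echelon decomposition of width at most $4\theta$ has $W\subseteq A_z$ at its root $z$.

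If $|V|\le3\theta$, use one bag with $A_z=V$. Otherwise, enlarge $W$ to exactly $3\theta$ nodes. If $W$ is linked, take $A$ and $U$ from Lemma 3. If not, take $U=\emptyset$ and a set $A$ with $|A|<\theta$ whose deletion leaves no heavy component.

In both cases, each component $C$ of $G-A-U$ has $|\partial C|\le\theta-1$. Thus $W_C=(W\cap C)\cup\partial C$ has fewer than $3\theta$ nodes. In particular, $C\cup\partial C$ misses a node of $W$. Apply induction to the network induced by $C\cup\partial C$, with the set $W_C$.

Attach these decompositions to a new root with $X_z=W\cup A\cup U$ and $A_z=W\cup A$. The root satisfies (a), and $|A_z|\le4\theta$. It shares exactly $W_C$ with the child $z'$ belonging to $C$. This set lies in $A_{z'}$ and has at most one node outside $A_z$, so (b) holds. Hence $\eta(G)\le4\theta=O(g^{120})$. ∎

## Appendix B. Proof of Proposition 2

We pass through an intermediate problem. An *order program* has a variable $y_v\in\{0,1,2,3\}$ at each vertex of a square grid. Its *pattern* declares each edge to be unused, an equality, an inequality in a chosen direction, or, in the top row only, *priced*. Each top-row edge comes with a direction $(u,v)$ for pricing that we do not get to choose. The objective is

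$$
\Psi(y)=\sum_v\varphi_v(y_v)+\sum_{\text{priced }(u,v)}h_{uv}\sqrt{y_u+3-y_v},
$$

where the functions $\varphi_v$ are arbitrary and $h_{uv}\ge0$.

### B.1. Realizing Order Programs in a Network

**Lemma 4.** *A relay grid of order $20g$ determines top-row directions on the $g\times g$ grid with the following property. For every pattern, there are a subnetwork $F$, bounds at most 3, processing times, a set of linear nodes, and a map from feasible $y$ to feasible solutions of (1) in which each service time depends on one variable. For every objective $\Psi$, some costs of the form in Proposition 2 give the image of $y$ cost $\Psi(y)+C$ and give $\mathrm{OPT}=\min\Psi+C$, for a constant $C$.*

*Proof. The subnetwork.* Divide the relay grid into $20\times20$ squares, one per variable $y_v$. Take a spanning tree $D_v$ of the part of the model in the upper-left $8\times8$ corner of the square.

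The corner's four pairs of rows extend to the right as four disjoint ladders, each with 12 rungs. The uppermost ladder will connect $D_v$ to the next tree on the right. The other three will carry pendant paths. The corner's first two columns extend downward as a fifth ladder, which leads to the next tree below.

A path along a ladder can cross a given rung in either direction, using the preceding rung to change sides if necessary. So with two rungs we can make the path traverse an arc forward, or traverse an arc backward, as we prefer. We choose the following paths and mark at most one *slack segment* on each.

- *Equality.* Use any path along the ladder, with no slack segment.
- *Inequality $y_u\le y_v$.* Use a path from $D_u$ to $D_v$ that contains a backward, a forward, and a backward arc, in this order. Mark the maximal directed subpath containing that forward arc.
- *Priced edge.* Use a path that contains the whole path of a top-row edge of the relay grid, with arcs of both directions before it and after it. Nine rungs suffice. Choose a relay $p$ on the top-row part, and mark the maximal directed subpath through $p$. Make these choices before the pattern is given. The direction of the marked segment defines the direction $(u,v)$.
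- *Three pendant paths at each $D_v$.* Traverse a backward arc, and stop just after the next forward arc. Mark that last arc.

Let $F$ be the union of the trees and these paths. Every slack segment runs from a source of $F$ to a sink of $F$, and its interior nodes have degree two. Call all arcs outside the slack segments *tight*. A maximal directed path through a tight arc then consists only of tight arcs.

*The instance.* Set $M_j=0$ at the sources. Give the three pendant ends at each tree the bounds $\Gamma_j=0,1,2$, and set $\Gamma_j=0$ at all other sinks. All remaining bounds are 3. There are four kinds of nodes.

- The sources, and the sinks other than pendant ends, are linear.
- Pendant ends have $T_j=0$.
- The chosen relay of a priced edge $(u,v)$ has $T_j=3$ and coefficient $h_{uv}$.
- All other nodes are *rigid*. They have $T_j=0$ and a large coefficient $K$.

Call a feasible solution *regular* if $SI_j=S_j$ at all rigid nodes and $S_i=SI_j$ on all tight arcs. The all-zero solution is regular.

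For each tight arc, choose a maximal directed path through it and add $K'$ to $\lambda_j$ at both ends. When all rigid nodes have $SI_j=S_j$, this adds $K'$ times the sum of $SI_j-S_i$ over the arcs of that path. These additions and the costs of rigid nodes vanish on regular solutions. The feasible set is finite. So, once the other costs are fixed, taking $K'$ large and then $K$ larger makes every optimal solution regular.

*The cost of regular solutions.* In a regular solution, one value $y_v$ propagates through $D_v$ and along its paths as far as the slack segments. This enforces the equalities of the pattern. The slack segment of an inequality edge enforces $y_u\le y_v$.

Conversely, any feasible $y$ has a cheapest regular extension that does not depend on the coefficients.

- On an inequality segment, give the interior nodes the value $y_u$.
- On a priced segment, use $y_u$ up to $SI_p$ and $y_v$ from $S_p$ onward. This costs $h_{uv}\sqrt{y_u+3-y_v}$.
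- At the pendant end with bound $d$, use $SI=y_v$ and $S=\min(y_v,d)$. This costs the node's coefficient times $e_d(y_v)$, where $e_d(y)=\sqrt{\max(y-d,0)}$.

It remains to produce $\varphi_v$. The functions $e_0,e_1,e_2$ form a basis of the functions on $\{0,1,2,3\}$ that vanish at zero. Moreover,

$$y=e_0(y)+(2-\sqrt2)\,e_1(y)+(5-\sqrt3-2\sqrt2)\,e_2(y),$$

and all three coefficients are positive. For large $\Lambda$, the function $\varphi_v(y)-\varphi_v(0)+\Lambda y$ therefore has nonnegative coefficients in this basis. Assign them to the three pendant ends. Finally, add $\Lambda$ to $\lambda_j$ at the source preceding one of these ends. This contributes $-\Lambda y_v$. ∎

### B.2. Encoding a Quadratic Function

**Lemma 5.** *For any top-row directions on the grid of order $15N^2$, there are a pattern and feasible assignments $y(x)$, $x\in\{0,1\}^N$, in which each variable depends on at most four bits. For every quadratic $q$, some objective satisfies $\Psi(y(x))=q(x)+C$ and $\min\Psi=\min q+C$, for a constant $C$.*

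The idea is to send each bit down a bundle of columns and along one row. Where a row crosses a column, one variable stores both bits. Reading the row's bit at a crossing requires the complement of the column's bit. The top row supplies these complements in advance, and each crossing uses up the two outermost columns of the bundle.

*Proof. Two available terms.* First, for $\lambda\ge0$ and $s,t\in\{1,2,3\}$, we can express the *product term* $-\lambda[y\ge s][y'\ge t]$. Insert three variables with

$$y\le u\ge v\le u'\ge y',$$

and give them cost $\lambda([u\ge s]+[u'\ge t]-[v=3])$. If $v=3$, the cost is $\lambda$. Otherwise it is at least $\lambda([y\ge s]+[y'\ge t])$, and $(u,v,u')=(y,0,y')$ attains this. The minimum is therefore
$$\lambda\big([y\ge s]+[y'\ge t]-[y\ge s][y'\ge t]\big),$$
and one-variable costs cancel the first two terms. We fix the minimizer $(3,3,3)$ when both indicators equal one, and $(y,0,y')$ otherwise.

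Second, for $y,y'\in\{0,2\}$,

$$\sqrt{y+3-y'}=\tfrac{\sqrt5+1}{2}+\tfrac{\sqrt5-1}{4}(y-y')+\Big(\sqrt3-\tfrac{\sqrt5+1}2\Big)[y=y'].$$

The last coefficient is positive. So a priced edge of either direction, together with one-variable costs, expresses any nonnegative multiple of $[y=y']$ on these values.

*The array.* Take rows $a=0,\dots,N$ and columns $(i,d)$ in lexicographic order, where $1\le i\le N$ and $-N\le d\le N$. The columns with the same $i$ form a *bundle*. Cell $(a,i,d)$ is *inner* if $|d|\le N-a$, and *outer* otherwise. Write each cell's value as $y=2\,\mathrm{hi}(y)+\mathrm{lo}(y)$ with two binary digits. Then

$$\mathrm{hi}(y)=[y\ge2],\qquad \mathrm{lo}(y)=[y\ge1]-[y\ge2]+[y\ge3].$$

The intended assignment for $x$ has $\mathrm{lo}=0$ in row 0 and $\mathrm{lo}=x_a$ in row $a\ge1$. Outer cells have $\mathrm{hi}=0$. An inner cell has $\mathrm{hi}=x_i$ if $d$ is even, and $\mathrm{hi}=1-x_i$ if $d$ is odd.

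We single out these assignments with three penalties.

The penalty $\Phi_1$ is the sum of $\mathrm{hi}$ over the outer cells and of $\mathrm{lo}$ over row 0.

The penalty $\Phi_2$ charges $[y=y']$ for neighbors in row 0 of the same bundle. We use the priced-edge expression, which is valid when $\Phi_1=0$. It also charges $(\mathrm{hi}(y)-\mathrm{hi}(y'))^2$ for vertically adjacent inner cells, which requires one product term. When $\Phi_1=\Phi_2=0$, all high digits are as intended for a unique $x$.

The penalty $\Phi_3$ charges $[\mathrm{hi}\ne\mathrm{lo}]$ at each cell $(a,a,0)$ with $a\ge1$. It also charges

$$(\mathrm{lo}(y)-\mathrm{lo}(y'))^2=\mathrm{lo}(y)+\mathrm{lo}(y')-2\,\mathrm{lo}(y)\,\mathrm{lo}(y')$$

for horizontal neighbors in rows $a\ge1$. We replace $\mathrm{lo}(y)\,\mathrm{lo}(y')$ by an expression that equals it whenever $\Phi_1=\Phi_2=0$.

- If both cells are outer, use $[y\ge1][y'\ge1]$.
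- If both are inner, they lie in the same bundle and have opposite high digits. Use $[y\ge3][y'\ge1]+[y\ge1][y'\ge3]$.
- If $y$ is inner and $y'$ is outer, let $y''$ be the cell above $y'$. That cell is inner and has $\mathrm{hi}(y'')=1-\mathrm{hi}(y)$. Use
$$[y'\ge1]\,\big([y\ge1]+[y\ge3]+[y''\ge2]-1\big).$$

After multiplication by $-2$, every product has a negative coefficient and joins adjacent cells. Each adjacent pair receives at most two product terms in total, and pairs within row 0 receive none.

Each penalty is nonnegative where the earlier penalties vanish, and the common zeros of all three are exactly the intended assignments. In an intended assignment, cell $(a,i,0)$ with $a\ge1$ displays both $x_i$ and $x_a$. Hence $q$ can be written as a sum $\hat q$ of one-variable costs. Use the objective

$$\hat q+K_3\Phi_3+K_2\Phi_2+K_1\Phi_1,$$

choosing $K_3$, then $K_2$, and then $K_1$ sufficiently large. Its minimum is attained at an intended assignment, and its value at the assignment for $x$ is $q(x)$.

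*Placing the array in the grid.* Replace each cell by a $2\times2$ square of variables joined by equalities. Separate neighboring squares by three rows or columns. Adjacent squares are then joined by two disjoint lines with three interior vertices each, and each line can hold one product term. For neighbors in row 0 of the same bundle, use the upper line, with one priced edge and three equalities. Give unused variables zero cost and set them to zero.

The array has at most $3N^2$ rows and columns, so a grid of order $15N^2$ suffices. The pattern does not depend on $q$. Each cell depends on at most two bits, and each inserted variable depends on at most two cells. ∎

Applying Lemma 4 with $g=15N^2$ to the pattern of Lemma 5 proves Proposition 2. ∎
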